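# Frame-invariant $H_\infty$ kinematic control using dual quaternion algebra, and the angular speed it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H_\infty$ specification used in dual-quaternion kinematic control bounds the translation error by the dual parts of the disturbance twists. Both depend on the origin of the reference frame. This paper asks whether one controller can meet the specification for every origin. For the fully actuated task-space model, with pose-error feedback and zero initial error, we give a closed-form law that does so with no loss of attenuation. We then determine how much angular speed this requires. Let $\Omega_1$ and $\Omega_2$ bound the angular speeds of the disturbances acting in the inertial frame and in the end-effector frame. Under a limit $M$ on the angular speed of the feedback, finite gains valid at all points are achievable if and only if $M>2\min\{\Omega_1,\Omega_2\}$ or $M\ge\Omega_1+\Omega_2$. Necessity holds for every well-posed causal controller, already for two points. Memoryless feedback that is continuous below a half-turn needs $M\ge\Omega_1+\Omega_2$, and a sample-and-hold law covers the remaining range.

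## 1. Introduction

A rigid displacement has no translation error of its own, since each point of the body is displaced by a different amount. Likewise, the dual part of a twist is the velocity of the point chosen as the origin. No Riemannian metric on rigid motions is independent of such choices (Park, 1995). A guarantee on translation errors is therefore a guarantee about one point, although a tool or payload usually has many points that matter.

Figueredo, Adorno and Ishihara (2018) obtained a closed-form dual-quaternion controller that attenuates twist and pose uncertainties, with separate $H_\infty$ bounds for orientation and translation. Logarithmic feedback (Bullo and Murray, 1995) produces screw motions, which do not depend on a reference point; Pupa et al. (2026) compare it with decoupled laws. For attitude alone, disturbance attenuation has been studied by Berkane and Tayebi (2018) and Aslam and Haydar (2021), among others. The topological obstruction to continuous global stabilization (Bhat and Bernstein, 2000) can be removed by hybrid feedback with bounded angular speed (Kussaba et al., 2017).

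To our knowledge, none of this work asks whether an attenuation bound can hold at several points at once. We show that the law of Figueredo et al. meets its translation bound at the origin and at no other point. Removing that restriction meets an obstruction that switching and memory cannot remove: if both disturbances may rotate arbitrarily fast, no controller with bounded angular speed serves even two points.

### 1.1. Statement of contributions

All results concern the task-space model of Section 3, in which any commanded twist can be produced and only the pose error is measured. The contributions are:

1. A closed-form law that attains the translation bound of Figueredo et al. at every point (Theorem 1).
2. A sample-and-hold law with one finite gain at all points whenever its angular speed limit exceeds $2\min\{\Omega_1,\Omega_2\}$ (Theorem 2).
3. Matching angular speed thresholds, both for general controllers and for continuous memoryless ones (Theorem 3).
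4. A proof that, for unrestricted disturbances, the first law obeys the smallest possible continuous bound on angular speed as a function of the attitude error (Theorem 4).

The ingredients of the two laws are classical. The first uses the Cayley map of $SE(3)$ (Selig, 2007). Its rotational part and its logarithmic Lyapunov function go back to Tsiotras (1996), and Berkane and Tayebi (2018) use gains that diverge at half-turns to obtain robustness. The second law samples the logarithm. Sampling is a known way around obstructions to continuous feedback (Clarke et al., 1997). What is new here is the simultaneous attenuation and the lower bounds.

## 2. Preliminaries

We identify pure quaternions with vectors in $\mathbb R^3$ and write $[\omega]$ for the matrix of $y\mapsto\omega\times y$. A unit dual quaternion $x=r+\frac12\varepsilon pr$, with $r=\eta+\mu$, represents the displacement $gy=Ry+p$. Its rotation angle $\theta\in[0,\pi]$ satisfies $|\eta|=\cos(\theta/2)$, and we call $\theta=\pi$ a *half-turn*. Its imaginary part is
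$$\operatorname{Im}(x)=\mu+\tfrac12\varepsilon(\eta p+p\times\mu).$$

A twist $\xi=\omega_\xi+\varepsilon\xi'$ defines the velocity field $\xi(y)=\xi'+\omega_\xi\times y$. Moving the origin to a point $o$ replaces $p$ by $go-o$ and $\xi'$ by $\xi(o)$.

For $\theta<\pi$, the vector $\rho\triangleq\mu/\eta$ has norm $\tan(\theta/2)$ and satisfies Rodrigues' identity
$$Ry-y=\rho\times(Ry+y).\tag{1}$$

Let $\exp\xi$ be the displacement obtained by following the field $\xi$ for unit time. By Chasles' theorem, every displacement is $g=\exp\xi$ for some $\xi$ with $\|\omega_\xi\|=\theta\le\pi$. For such a twist,
$$\|\exp(\tau\xi)o-o\|\le\sin(\tau\pi/2)\,\|go-o\|,\qquad \tau\in[0,1],\ o\in\mathbb R^3.\tag{2}$$
Indeed, the square of the left side is $4\ell^2\sin^2(\tau\theta/2)+\tau^2d^2$, where $\ell$ is the distance from $o$ to the screw axis and $d$ is the translation along it. Since $s\cot s$ decreases, $\sin(\tau s)/\sin s$ is nondecreasing on $(0,\pi/2]$. Hence $\sin(\tau\theta/2)\le\sin(\tau\pi/2)\sin(\theta/2)$. Together with $\tau\le\sin(\tau\pi/2)$, this gives (2).

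## 3. Disturbances and Reference Points

We use the model of Figueredo et al. (2018). The end-effector pose obeys
$$\dot x=\tfrac12(\xi_N+v)x+\tfrac12x\bar v_c,$$
where $\xi_N$ is the twist produced by the joints, $v$ is the twist uncertainty, and $\bar v_c$ is the pose uncertainty in the end-effector frame. The desired pose obeys $\dot x_d=\frac12\xi_dx_d$.

We assume that any $\xi_N$ can be produced. This holds with $\dot q=J^+\operatorname{vec}_6\xi_N$ while the Jacobian $J$ has full row rank. Singularities and workspace limits are not modeled.

### 3.1. Error of a Point

Let $\tilde x=xx_d^*$ and $\xi_N=u+\tilde x\xi_d\tilde x^*$, where $u$ is the feedback twist. Then
$$\dot{\tilde x}=\tfrac12(u+v)\tilde x+\tfrac12\tilde xw,\qquad w\triangleq x_d\bar v_cx_d^*.\tag{3}$$
From now on, $g,R,p,\eta,\mu,\theta$ and $\rho$ refer to $\tilde x$. For $o\in\mathbb R^3$, define
$$e_o\triangleq go-o,\qquad b_o\triangleq v(o)+Rw(o).$$
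Thus $e_o$ is the displacement of the body point that should be at $o$. It is also the translation error in a frame with origin $o$. The pair $(R,e_o)$ determines $g$, and in these variables (3) reads
$$\dot R=[\omega_u+\omega_v]R+R[\omega_w],\qquad \dot e_o=u(go)+\omega_v\times e_o+b_o.\tag{4}$$

### 3.2. Performance at Several Points

Fix $\Omega_1,\Omega_2\in[0,\infty]$. Disturbances are *admissible* if they are locally square integrable and satisfy $\|\omega_v\|\le\Omega_1$ and $\|\omega_w\|\le\Omega_2$. Fix also $\gamma_1,\gamma_2\in(0,\infty)$, and write
$$\Sigma\triangleq\Omega_1+\Omega_2,\qquad\Omega\triangleq\min\{\Omega_1,\Omega_2\},\qquad\kappa\triangleq(\gamma_1^{-2}+\gamma_2^{-2})^{1/2}.$$
Unless stated otherwise, a *solution* is an absolutely continuous closed-loop trajectory with $\tilde x(0)=1$ and admissible disturbances.

**Definition 1.** A *controller* is any rule that computes $u(t)$ from $t$ and $\tilde x|_{[0,t]}$ and is well posed. Well posed means that every solution on $[0,t]$, $t\ge0$, can be continued to $[0,\infty)$ under every admissible continuation of the disturbances.

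The controller is *static* if $u=K(g)$ until $\theta$ first reaches $\pi$, where $K$ is continuous on $\{\theta<\pi\}$. The *peak rate* of a controller is the supremum of $\|\omega_u\|_{L_\infty}$ over all solutions.

General controllers may be discontinuous and time-varying, and may have unlimited memory. No bound is imposed on the dual part of $u$. Hysteresis laws that do not switch before a half-turn count as static.

**Definition 2.** A controller *attenuates at $o$* if every solution satisfies, for all $t$,
$$\int_0^t\|e_o\|^2\le\gamma_1^2\int_0^t\|v(o)\|^2+\gamma_2^2\int_0^t\|w(o)\|^2.\tag{5}$$
It has *frame-invariant performance* if it attenuates at every $o\in\mathbb R^3$.

**Lemma 1.** *A controller attenuates at $o$ if and only if every solution satisfies, for all $t$,*
$$\kappa^2\int_0^t\|e_o\|^2\le\int_0^t\|b_o\|^2.\tag{6}$$

*Proof.* By Cauchy–Schwarz, $\|b_o\|^2\le\kappa^2(\gamma_1^2\|v(o)\|^2+\gamma_2^2\|w(o)\|^2)$, so (6) implies (5).

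Conversely, take a solution. Keep $\omega_v$ and $\omega_w$, and change the dual parts so that $v(o)=b_o/(\kappa\gamma_1)^2$ and $Rw(o)=b_o/(\kappa\gamma_2)^2$. This leaves $b_o$, and hence (4), unchanged. The controller sees only the error, so the same trajectory is a solution for the new disturbances. For these, (5) is (6). ∎

**Remark 1.** Frame-invariant performance includes an orientation bound. Put $o=sa$ in (5), divide by $s^2$, let $s\to\infty$, and sum over an orthonormal basis of vectors $a$. This gives
$$\int_0^t\|\mu\|^2\le(\gamma_1/2)^2\int_0^t\|\omega_v\|^2+(\gamma_2/2)^2\int_0^t\|\omega_w\|^2.$$
One may also integrate (5) against the mass distribution of a payload. This bounds its mass-weighted squared displacement by the kinetic energies of the disturbance fields, with the same gains for every payload.

**Remark 2.** Figueredo et al. measure the pose uncertainty through $v_c=\tilde xw\tilde x^*$. This conjugation depends on the state and does not preserve the Euclidean norm of the dual part, so we keep the exogenous signal $w$.

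Their convention is nevertheless covered. If $v_c(o)$ replaces $w(o)$ in (5), the proof of Lemma 1 gives (6) with $(v+v_c)(o)$ in place of $b_o$. That is our problem with the bounds $(\Omega_1,\Omega_2)$ replaced by $(\Sigma,0)$.

In the present notation, their law is $u=-\kappa_{\mathcal O}\mu-\varepsilon\kappa_{\mathcal T}p$, with positive gains. Its peak rate is at most $\kappa_{\mathcal O}$.

**Proposition 1.** *This law attenuates at $o=0$ if $\kappa_{\mathcal T}=\kappa$. If $\Sigma>0$, it attenuates at no other point, whatever the values of $\kappa_{\mathcal O},\kappa_{\mathcal T},\gamma_1,\gamma_2$.*

*Proof.* At $o=0$, (4) gives $\frac{d}{dt}\|p\|\le-\kappa_{\mathcal T}\|p\|+\|b_0\|$. Young's convolution inequality then yields (6).

Now let $o\ne0$. Let one disturbance be a slow constant rotation about an axis that passes through $o$ and is perpendicular to $o$, and let the other vanish. Then $b_o=0$. Attenuation would force $e_o\equiv0$, hence $p=o-Ro$ and, by (4), $u(o)=0$. However,
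$$\langle o,u(o)\rangle=\kappa_{\mathcal T}\langle o,Ro-o\rangle=-2\kappa_{\mathcal T}\|\mu\times o\|^2.$$
This is nonzero for small $t>0$, because $\dot\mu(0)$ is nonzero and perpendicular to $o$. ∎

## 4. Frame-Invariant $H_\infty$ Control Strategies

The first law is static and needs no knowledge of $\Omega_1$ or $\Omega_2$.

**Theorem 1** (Cayley control). *Let*
$$u=-\frac{2\kappa}{\eta}\operatorname{Im}(\tilde x).\tag{7}$$
*From any initial error with $\theta<\pi$, and under any locally square-integrable disturbances, the trajectory exists for all time and never reaches a half-turn. For every $o\in\mathbb R^3$,*
$$\|e_o(t)\|\le e^{-\kappa t}\|e_o(0)\|+\int_0^te^{-\kappa(t-s)}\|b_o(s)\|\,ds.\tag{8}$$
*In particular, (7) has frame-invariant performance. Its angular speed is $2\kappa\tan(\theta/2)$, and its peak rate is at most $\Sigma$.*

*Proof.* **(Disturbance attenuation)** The field of (7) is
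$$u(y)=-\kappa\big(p+\rho\times(2y-p)\big),$$
so $\omega_u=-2\kappa\rho$. By (1), its value at the midpoint $(o+go)/2$ is $-\kappa e_o$. Hence $u(go)=-\kappa e_o-\kappa\rho\times e_o$, and (4) becomes
$$\dot e_o=-\kappa e_o+(\omega_v-\kappa\rho)\times e_o+b_o.$$
The middle term is orthogonal to $e_o$. This gives (8) on the interval of existence, and Young's inequality gives (6).

**(Forward completeness)** The real part of the primary component of (3) is $\dot\eta=-\frac12\langle\omega_u+\omega_v+\omega_w,\mu\rangle$. Therefore $V\triangleq-\ln|\eta|=\frac12\ln(1+\|\rho\|^2)$ satisfies
$$\dot V=-\kappa\|\rho\|^2+\tfrac12\langle\omega_v+\omega_w,\rho\rangle\le\frac{\|\omega_v+\omega_w\|^2}{16\kappa}.\tag{9}$$
On bounded time intervals, $\eta$ stays away from zero by (9), and $p$ stays bounded by (8). The trajectory thus exists for all time.

**(Peak rate)** For admissible disturbances, the equality in (9) gives $\dot V<0$ whenever $2\kappa\|\rho\|>\Sigma$. Starting from $\rho=0$, we therefore have $\|\omega_u\|=2\kappa\|\rho\|\le\Sigma$ at all times. ∎

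The law (7) is unchanged under $\tilde x\mapsto-\tilde x$, so it does not unwind. To first order in the error, it agrees with the law of Figueredo et al. for $\kappa_{\mathcal O}=2\kappa$ and $\kappa_{\mathcal T}=\kappa$.

The second law allows half-turns to occur. It holds a screw twist fixed in the frame of the disturbance that rotates more slowly.

**Theorem 2** (Held-screw control). *Let $2\Omega<M<\infty$ and $T=\pi/M$. At each time $kT$, choose $\xi_k$ with $g(kT)=\exp\xi_k$ and $\|\omega_{\xi_k}\|\le\pi$. On $[kT,(k+1)T)$, apply*
$$u=\begin{cases}-\xi_k/T,&\Omega_1\le\Omega_2,\\ -\tilde x(t)\,\xi_k\,\tilde x(t)^*/T,&\Omega_1>\Omega_2.\end{cases}\tag{10}$$
*The peak rate is at most $M$. Without disturbances, any initial displacement error vanishes after one period. Every solution satisfies, for all $o$ and $t$,*
$$\|e_o\|_{L_2[0,t]}\le\frac{C}{M-2\Omega}\,\|b_o\|_{L_2[0,t]},\qquad C\triangleq2+\frac{\pi}{\sqrt2}<4.23.$$
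*In particular, (10) has frame-invariant performance if $M\ge2\Omega+C\kappa$.*

*Proof.* On each period, (3) is linear in $\tilde x$, so the controller is well posed. The claims about the peak rate and the undisturbed motion follow from the choice of $\xi_k$.

**(Reduction to the first case)** In the second case, $\dot{\tilde x}=\frac12v\tilde x+\frac12\tilde x(w-\xi_k/T)$. Taking conjugates gives the first case for $\tilde x^*$, with $(v,w,\xi_k)$ replaced by $(-w,-v,-\xi_k)$. This replaces $e_o$ and $b_o$ by $-R^Te_o$ and $-R^Tb_o$, which have the same norms. We may therefore assume that $u=-\xi_k/T$ and $\|\omega_v\|\le\Omega$.

**(One period)** Place the origin at $o$. Write $r_k=\|e_o(kT)\|$ and $s=t-kT$. The undisturbed path
$$z(s)=\exp\big((1-s/T)\xi_k\big)o$$
satisfies $\dot z=u(z)$, $z(0)=e_o(kT)$ and $z(T)=0$. By (2),
$$\|z(s)\|\le r_k\cos(Ms/2).$$
By (4), the deviation $\delta=e_o-z$ satisfies $\delta(0)=0$ and
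$$\dot\delta=(\omega_u+\omega_v)\times\delta+\omega_v\times z+b_o.$$
Hence $\frac{d}{ds}\|\delta\|\le\Omega\|z\|+\|b_o\|$. Put $\beta=2\Omega/M<1$ and $B_k(s)=\int_{kT}^{kT+s}\|b_o\|$. Integration gives
$$\|e_o(kT+s)\|\le r_k\big(\cos(Ms/2)+\beta\sin(Ms/2)\big)+B_k(s).\tag{11}$$
At $s=T$, this reads $r_{k+1}\le\beta r_k+B_k(T)$.

**(Disturbance attenuation)** By causality, we may set the disturbances to zero after time $t$. We have $r_0=0$ and $\sum_kB_k(T)^2\le T\|b_o\|_{L_2}^2$. The recursion therefore gives
$$\Big(\sum_kr_k^2\Big)^{1/2}\le\frac{\sqrt T}{1-\beta}\,\|b_o\|_{L_2}.$$
The factor multiplying $r_k$ in (11) has squared $L_2[0,T]$ norm $T\big((1+\beta^2)/2+2\beta/\pi\big)$. Since $B_k(0)=0$, Wirtinger's inequality gives $\|B_k\|_{L_2[0,T]}\le(2T/\pi)\|\dot B_k\|_{L_2[0,T]}$. Combining these estimates in (11),
$$(M-2\Omega)\,\|e_o\|_{L_2}\le\left(2(1-\beta)+\pi\sqrt{\frac{1+\beta^2}{2}+\frac{2\beta}{\pi}}\right)\|b_o\|_{L_2}.$$
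The square root is a norm of an affine function of $\beta$, so the coefficient is convex in $\beta$. It equals $C$ at $\beta=0$ and $\pi\sqrt{1+2/\pi}<C$ at $\beta=1$. ∎

## 5. Minimum Control Effort

For $S\subseteq\mathbb R^3$, let $M^*(S)$ be the infimum of the peak rates of controllers that attenuate at every point of $S$. Let $M^*_{\mathrm{st}}(S)$ be the same infimum over static controllers. If $S$ is a single point, both vanish: place the origin there and let $\kappa_{\mathcal O}\to0$ in Proposition 1.

**Theorem 3** (Minimum peak rate).

(a) *If $S$ has at least two points, then*
$$\min\{\Sigma,\,2\Omega+2\kappa\}\le M^*(S)\le\min\{\Sigma,\,2\Omega+C\kappa\}.$$
*Moreover, let $M<\infty$. There is a controller of peak rate at most $M$ that attenuates on $S$ for some finite $\gamma_1,\gamma_2$ if and only if $M>2\Omega$ or $M\ge\Sigma$.*

(b) *If $S$ has nonempty interior, then $M^*_{\mathrm{st}}(S)=\Sigma$ for all $\gamma_1,\gamma_2$.*

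In particular, (7) has the least peak rate of all controllers with frame-invariant performance whenever $\Sigma\le2\Omega+2\kappa$. This includes every case with $\Omega_1=\Omega_2$. If both bounds are infinite, two points already force an infinite peak rate. The next theorem shows that (7) is then optimal at each attitude.

**Theorem 4** (Minimum instantaneous effort). *Let a controller attenuate on a set with nonempty interior. Assume either that $\Omega_1=\Omega_2=\infty$, or that $\Sigma=\infty$ and the controller is static. Let $\Lambda$ be a continuous function on the rotations with $\theta<\pi$. Suppose that every solution satisfies $\|\omega_u\|\le\Lambda(R)$ at almost all times at which $\theta<\pi$. Then*
$$\Lambda(R)\ge2\kappa\tan(\theta/2)$$
*for every such rotation.*

Both proofs use disturbances that rotate about one protected point. They have zero cost in (5) at that point, so the controller must keep it exactly in place. Meanwhile, they steer the attitude error to a chosen value and hold it there.

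Fix a unit vector $n$ and an angle $\theta_0\in(0,\pi]$, and let $R_\vartheta$ be the rotation about $n$ by $\vartheta$. Consider the following hypothesis.

**(H)** There are constants $A\le M<\Sigma$, an open neighborhood $N$ of $\{R_\vartheta:0\le\vartheta\le\theta_0\}$, and an open neighborhood $N_0$ of $R_{\theta_0}$ with the following property. Along every solution, at almost all times, $\|\omega_u\|\le M$ if $R\in N$, and $\|\omega_u\|\le A$ if $R\in N_0$.

Under (H), choose a finite $\bar M\in(M,\Sigma]$ and then $\lambda\in[0,1]$ such that
$$\lambda\bar M\le\Omega_1,\qquad(1-\lambda)\bar M\le\Omega_2,\qquad|1-2\lambda|=\max\{0,\,1-2\Omega/\bar M\}.\tag{12}$$
If $\bar M\le2\Omega$, take $\lambda=1/2$. Otherwise, give the share $\Omega/\bar M$ to the disturbance with the smaller bound.

Put $\sigma=\bar M-M$ and $t_0=\theta_0/\sigma$. The reference attitude $R_*(t)=R_{\min\{\sigma t,\theta_0\}}$ has angular velocity $\omega_*=\sigma n$ before $t_0$ and $\omega_*=0$ afterwards.

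**Lemma 2.** *Assume (H) and attenuation at $o$. For each $t_f$ and all sufficiently small $h>0$, there is a solution on $[0,t_f]$ with*
$$v(o)=w(o)=0,\qquad\omega_v=\lambda\omega,\qquad\omega_w=(1-\lambda)R_*^T\omega,\tag{13}$$
*where $\omega(t)=\omega_*(t)-\omega_u(t-h)$ and $\omega_u=0$ at negative times. Along it, $\|\omega\|\le\bar M$, $go=o$, $u(o)=0$ almost everywhere, and*
$$\|R(t)-R_*(t)\|\le Mh\,e^{2\bar Mt}.$$

The proof is in Appendix A.

**Lemma 3.** *Assume (H).*

(a) *If the controller attenuates at $o$ and at $o+a$, where $a\neq0$ and $a\perp n$, then*
$$4\kappa^2\sin^2\frac{\theta_0}2\le A^2\Big(\cos^2\frac{\theta_0}2+(1-2\lambda)^2\sin^2\frac{\theta_0}2\Big).\tag{14}$$

(b) *If the controller is static and attenuates on a nonempty open set $U$, and $\theta_0<\pi$, then $2\kappa\tan(\theta_0/2)\le A$.*

*Proof.* **(Two points)** Take the solution of Lemma 2 with $t_f>t_0$. Since $go=o$, we have, uniformly on $[0,t_f]$ as $h\to0$,
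$$e_{o+a}=Ra-a=R_*a-a+O(h),$$
$$b_{o+a}=\omega_v\times a+R(\omega_w\times a)=\omega\times\big(\lambda a+(1-\lambda)R_*a\big)+O(h).$$
Let $D$ be the expression in parentheses in (14). For $t\ge t_0$, the condition $a\perp n$ gives
$$\|R_*a-a\|^2=4\|a\|^2\sin^2(\theta_0/2),\qquad\|\lambda a+(1-\lambda)R_*a\|^2=D\|a\|^2.$$
For small $h$ and $t\ge t_0+h$, we have $R(t-h)\in N_0$, so $\|\omega(t)\|\le A$. Apply (6) at $o+a$, divide by $\|a\|^2$, and let $h\to0$:
$$4\kappa^2(t_f-t_0)\sin^2(\theta_0/2)\le t_0\bar M^2+(t_f-t_0)A^2D.$$
Letting $t_f\to\infty$ proves (a).

**(A static law rotates about the error axis)** For $c\in U$, let $g_{c,\vartheta}$ be the rotation by $\vartheta\in[0,\theta_0]$ about the line $c+\mathbb Rn$. Let $\zeta_c(y)=n\times(y-c)$ be the unit twist about that line.

Apply Lemma 2 at any point $o\in U$ of the line. For small $h$, the solution stays below a half-turn, so $u=K(g)$. By continuity of $K$, we have $K(g(t))(o)=0$ for all $t$, and the bounds in (H) also hold for all $t$.

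As $h\to0$, $g(t)$ tends to $g_{c,\min\{\sigma t,\theta_0\}}$. Hence the field $K(g_{c,\vartheta})$ vanishes on a segment of the line, and so
$$K(g_{c,\vartheta})=-\alpha(c,\vartheta)\,\zeta_c.$$
Here $\alpha$ is continuous, $|\alpha|\le M$, and $|\alpha(c,\theta_0)|\le A$.

**(An orbiting axis)** Fix $o\in U$. Choose $a\perp n$ with $\ell=\|a\|>0$ so small that the circle $c_\psi=o+R_\psi a$ lies in $U$. We construct a solution in two stages.

On $[0,t_0]$, take $g=g_{c_0,\sigma t}$. This is a solution for
$$v=\lambda(\sigma+\alpha)\zeta_{c_0},\qquad w=(1-\lambda)(\sigma+\alpha)\zeta_{c_0},$$
where $\alpha=\alpha(c_0,\sigma t)$. These disturbances are admissible by (12).

For $t\ge t_0$, write $\alpha=\alpha(c_\psi,\theta_0)$ and take $g=g_{c_\psi,\theta_0}$, where
$$\dot\psi=(\lambda-\tfrac12)\alpha,\qquad\psi(t_0)=0.$$
The right side is continuous and bounded, so a global solution $\psi$ exists.

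Choose $\omega_v=\lambda\alpha n$ and $\omega_w=(1-\lambda)\alpha n$. These are admissible, and the first equation of (4) holds with $\dot R=0$. With $m=(o+go)/2$, we have
$$\dot e_o=\dot\psi\,n\times e_o,\qquad u(go)=-\alpha\,n\times(m-c_\psi)-\tfrac12\alpha\,n\times e_o.$$
The second equation of (4) therefore holds with $b_o=\alpha\,n\times(m-c_\psi)$. We realize this by taking $v(o)=b_o$ and $w(o)=0$.

Along this solution, for all $t\ge t_0$,
$$\|e_o\|=2\ell\sin(\theta_0/2),\qquad\|b_o\|\le A\ell\cos(\theta_0/2).$$
Letting $t\to\infty$ in (6) proves (b). ∎

*Proof of Theorem 3.* The upper bounds, and the sufficiency of the conditions on $M$, follow from Theorems 1 and 2.

Consider a controller with peak rate at most $M<\Sigma$. Then (H) holds with $A=M$ for every $n$ and $\theta_0$.

For (a), take two points $o,o+a\in S$, a unit vector $n\perp a$, and $\theta_0=\pi$. By (12) and (14),
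$$2\kappa\le M\max\{0,\,1-2\Omega/\bar M\}.$$
Since $\kappa>0$, letting $\bar M\downarrow M$ gives $M\ge2\Omega+2\kappa$. This proves both the lower bound and the necessity statement.

For (b), Lemma 3(b) would give $2\kappa\tan(\theta_0/2)\le M$ for every $\theta_0<\pi$, which is impossible. ∎

*Proof of Theorem 4.* Let $R=R_{\theta_0}$ with $0<\theta_0<\pi$; the identity follows by continuity. Since $\Lambda$ is continuous and $\Sigma=\infty$, hypothesis (H) holds for every $A>\Lambda(R)$ and a sufficiently large $M$.

If $\Omega_1=\Omega_2=\infty$, then $\lambda=1/2$. An open set contains two points whose difference is perpendicular to $n$, so (14) gives $A\ge2\kappa\tan(\theta_0/2)$. In the static case, Lemma 3(b) gives the same inequality. Let $A\downarrow\Lambda(R)$. ∎

### 5.1. Practical Considerations

The two laws differ most when one disturbance rotates much faster than the other. Take $\Omega_1=10$ rad/s, $\Omega_2=0.1$ rad/s and $\kappa=0.5\ \mathrm{s}^{-1}$. For frame-invariant performance, every static law needs a peak rate of $10.1$ rad/s. The held-screw law needs less than $2.32$ rad/s, and no controller can go below $1.2$ rad/s.

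A law whose formula is independent of the frame need not have frame-invariant performance. Logarithmic feedback with gain $k$, taken along the shorter rotation, has peak rate at most $k\pi$. By Theorem 3(b), no finite gains are valid at all points when $k\pi<\Sigma$.

For a moving target, one may prefer to protect points fixed in the body. Use the error $x_d^*x$ and command $\xi_N=\xi_d+x_dux_d^*$. The error equation is again (3), with disturbances $x_d^*vx_d$ and $\bar v_c$. All the results then apply with $o$ ranging over the material points of the end-effector.

## 6. Further Discussions and Conclusions

In the fully actuated kinematic model, the translation bound of Figueredo et al. can hold at every point with the same gains. The cost is angular speed. One point can be protected with an arbitrarily small peak rate. For two points, as for all points, the threshold is $2\min\{\Omega_1,\Omega_2\}$. A static law that protects an open set needs $\Omega_1+\Omega_2$. The disturbances that force these thresholds drive the attitude error close to a half-turn, so linearization about the target does not reveal them.

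The thresholds are exact, but one constant remains open. For a prescribed $\kappa$ and $\Sigma>2\Omega+2\kappa$, Theorem 3(a) determines the excess $M^*(S)-2\Omega$ only within a factor $C/2<2.12$. The lower bounds also assume that the two disturbances are not measured separately. No simulations or experiments are reported here.

## Appendix A. Steering the attitude error

We prove Lemma 2. The delay $h$ is a standard device from differential games, and it avoids any continuity assumption on the controller.

Let $\operatorname{sat}$ be the projection onto the ball of radius $M$. Define the disturbances by (13), with
$$\omega(t)=\omega_*(t)-\operatorname{sat}\omega_u(t-h).$$
Then $\|\omega\|\le\sigma+M=\bar M$, so they are admissible by (12). On $[jh,(j+1)h]$, they depend only on the solution up to time $jh$. Well-posedness therefore gives a solution on $[0,t_f]$ by induction on $j$.

Let $E=RR_*^T-I$, so that $E(0)=0$ and $\|E\|=\|R-R_*\|$ in the operator norm. By (4) and (13),
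$$\dot E=[\omega_u+\omega-\omega_*]+[\omega_u+\lambda\omega]E+E[(1-\lambda)\omega-\omega_*].$$
Until $R$ first leaves $N$, we have $\|\omega_u\|\le M$ and the saturation is inactive. The first term is then $[\omega_u(t)-\omega_u(t-h)]$, whose integral over $[0,t]$ has norm at most $Mh$. The other two terms together have norm at most $(M+\bar M+\sigma)\|E\|=2\bar M\|E\|$. Thus
$$\|E(t)\|\le Mh+2\bar M\int_0^t\|E\|,$$
and Grönwall's inequality gives $\|E(t)\|\le Mh\,e^{2\bar Mt}$.

The path $R_*$ lies in a compact subset of the open set $N$. For small $h$, therefore, $R$ does not leave $N$ on $[0,t_f]$, and the estimate holds throughout.

Finally, $v(o)=w(o)=0$, so (5) forces $e_o\equiv0$. Equation (4) then gives $u(o)=0$ almost everywhere. ∎
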